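# A Step-Response Proof of the Stability Criterion for Distributed Resilient Interval Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the stability theorem of Khajenejad, Brown and Martínez for distributed interval observers. The theorem states that the noiseless comparison system for the interval widths is globally exponentially stable if and only if one fixed selection of neighbors yields a Schur stable matrix. The original proof of necessity invokes a formula for the lower spectral radius of a matrix family. We instead drive the comparison system from rest with a unit input. The response is nondecreasing and bounded, so at some step every entry grows by less than one, and the selection made at that step is stabilizing. Under the original bounded-Jacobian and rank assumptions, we also prove the second assertion of the theorem: such a selection makes the observer input-to-state stable with respect to the widths of the noise intervals. This part requires correcting three misprints in the original formulas.

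## I. Introduction

Safe operation of a networked system often requires guaranteed bounds on its state, even when sensors and actuators are under attack. Khajenejad, Brown and Martínez [1] compute such bounds by letting each agent propagate an interval and intersect it with those of its neighbors. The best neighbor can change with the coordinate and with time, so the interval widths are bounded by a switched system. Their main theorem [1, Theorem 1], on which both of their gain designs rest, says that this system is stable exactly when some constant choice of neighbors is.

*Literature review.* The proof in [1], like that of its linear predecessor [2], obtains necessity from a result of Blondel and Nesterov [3]. That result says that the lower spectral radius of a compact family of nonnegative matrices with independently chosen rows is attained by one member; see also [4]. Kozyakin [5] gave another proof, based on Perron eigenvectors.

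Alternatively, one can look for a positive vector that the comparison map strictly decreases. Rüffer and Wirth [6] obtain such vectors for monotone maps from the Knaster–Kuratowski–Mazurkiewicz (KKM) theorem. For monotone homogeneous self-maps of the open orthant, Gaubert and Gunawardena [7, Lemma 2] take a minimum along a rescaled orbit.

Our argument borrows from dynamic programming. The step response used below is value iteration with unit stage cost. The link between finite cost and stable stationary policies in positive systems is developed by Li and Rantzer [8]; see also [9] and [10, Section 5.1]. Certifying stability by comparing the increment of the value with the stage cost is an idea from receding horizon control [11], and related stopping rules are studied in [12]. We claim neither these ideas nor the theorem as new.

*Contribution.* What we contribute is a simpler proof.

1) We prove necessity from one monotone sequence and one norm estimate. The argument covers all nonnegative comparison matrices at once, including reducible ones and those with zero rows. It uses no lower spectral radius, Perron–Frobenius theory, fixed point theorem or perturbation, and it constructs a stabilizing selection whenever one exists.

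2) We derive the correctness of the observer and its error inequality directly from the plant equations, so that no lemma of [1] is assumed. The system transformation and the comparison argument for sufficiency follow [1].

The proof of the equivalence needs only Section V-A and Appendix D.

## II. Preliminaries

*Notation.* Inequalities, minima and absolute values of vectors and matrices are entrywise. In particular, $a<b$ means strict inequality in every entry. The all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the maximum norm or its induced matrix norm. Thus $\|R\|=\|R\mathbf 1\|$ when $R\ge0$. A square matrix $R$ is *Schur stable* if its eigenvalues lie in the open unit disk. Equivalently, $R^k\to0$, or $\|R^k\|\le c\lambda^k$ for all $k$ and some $c\ge1$, $\lambda\in(0,1)$.

An interval $Z=[\underline z,\overline z]\subset\mathbb R^n$ has width $\operatorname{wid}Z=\overline z-\underline z$. Widths add under addition of intervals.

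**Definition 1 (Interval Image).** For a continuous map $g$ on an interval $Z$, let $[g](Z)$ be the smallest interval containing $g(Z)$. Matrices are regarded as linear maps.

A map is *Jacobian sign-stable* (JSS) if no entry of its Jacobian changes sign. Each component of a JSS map is monotone in each variable, so it attains its extremes on $Z$ at two opposite vertices. The endpoints of $[g](Z)$ are then the values of the tight decomposition function used in [1].

**Proposition 1 (Width Bound).** *If $g$ is differentiable and its Jacobian satisfies $|J^g|\le K$ on $Z$, then $\operatorname{wid}[g](Z)\le K\operatorname{wid}Z$.*

*Proof.* Apply the mean value theorem to each component of $g$, on the segment from a minimizer to a maximizer of that component. ∎

## III. Problem Formulation

Agents $i=1,\dots,N$, with fixed neighbor sets $\mathcal N_i\ni i$, observe the plant

$$
x_{k+1}=f(x_k,w_k)+Gd_k,\qquad y^i_k=C^ix_k+D^iv^i_k+H^id_k. \tag{1}
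$$

Here $x_k\in\mathcal X\subset\mathbb R^n$, and the noises satisfy $w_k\in\mathcal W=[\underline w,\overline w]$ and $v^i_k\in[\underline v^i,\overline v^i]$. The unknown input $d_k$ is arbitrary. Agent $i$ starts from an interval $X^i_0\ni x_0$ and computes state intervals $X^i_k$ and input intervals $\mathcal D^i_k$.

**Assumption 1.** The map $f$ is differentiable on $\mathcal X\times\mathcal W$, with known constant bounds on its Jacobian. The domain $\mathcal X$ contains the intervals $X^i_k$, as it does when $\mathcal X=\mathbb R^n$.

The domain requirement is implicit in [1], where $f$ is evaluated at vertices of these intervals.

Let $e_{x,k}$ and $e_{d,k}$ stack the widths of $X^i_k$ and $\mathcal D^i_k$ over all agents. Let $\delta$ stack the widths of the noise intervals $E^i=\mathcal W\times[\underline v^i,\overline v^i]^2$.

**Definition 2 (C-ISS Distributed Resilient Interval Observer).** The algorithm is a *resilient framer* if $x_k\in X^i_k$ and $d_k\in\mathcal D^i_k$ for all $i$ and $k$, all admissible noises and all unknown inputs. It is a *collectively input-to-state stable (C-ISS) observer* if, in addition,

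$$
\|e_{x,k}\|\le\beta(\|e_{x,0}\|,k)+\gamma(\|\delta\|) \tag{2}
$$

for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$. The choice of norm is immaterial.

**Remark 1.** The proof in [1] measures noise by the widths $\delta$, as (2) does, although [1, Definition 6] is printed with the realized noise. The theorem cannot hold in that literal sense. For $x_{k+1}=w_k\in[-1,1]$, with no measurements and $X_0=\{0\}$, every framer has $X_1\supset[-1,1]$, even if the realized noise is zero.

**Problem 1.** Characterize the stability of the comparison system for $e_{x,k}$ by elementary means, and deduce (2) for the observer of [1].

## IV. Distributed Interval Framer

This section recalls the observer of [1]. The agent index is omitted where only one agent is involved.

### A. Preliminary System Transformation

Take a singular value decomposition $H=U_1\Xi V_1^\top$, with $\Xi$ invertible and $[U_1\ U_2]$, $[V_1\ V_2]$ orthogonal. For $a=1,2$, put

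$$
z_{a,k}=U_a^\top y_k,\quad C_a=U_a^\top C,\quad D_a=U_a^\top D,\quad G_a=GV_a .
$$

**Assumption 2.** For every agent, $C_2G_2$ has full column rank.

With the constant matrices $P,\Phi,\Theta,\Upsilon$ of Appendix A, write

$$
\begin{aligned}
Pf(x,w)-\Phi C_1x&=Ax+Bw+\rho(x,w),\\
\Theta C_2f(x,w)+\Upsilon C_1x&=A_hx+B_hw+\mu(x,w).
\end{aligned} \tag{3}
$$

Each entry of $A,B,A_h,B_h$ is chosen as a lower or an upper bound on the corresponding partial derivative of the left side. The remainders $\rho$ and $\mu$ are therefore JSS and have bounded Jacobians. Each agent also chooses arbitrary gains $L,\Gamma$, and sets $T=I-\Gamma C_2$ and $\tilde A=TA-LC_2$.

**Lemma 1 (Elimination of the Unknown Input).** *Under Assumptions 1 and 2, every trajectory of (1) satisfies*

$$
\begin{aligned}
x_{k+1}&=\tilde Ax_k+T\rho(x_k,w_k)+\Psi\eta_{k+1}+\zeta_{k+1},\\
d_k&=A_hx_k+\mu(x_k,w_k)+\Lambda\eta_{k+1}+\zeta_{d,k+1},
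\end{aligned} \tag{4}
$$

*where $\eta_{k+1}=(w_k,v_k,v_{k+1})\in E$. The matrices $\Psi,\Lambda$ and the measured signals $\zeta,\zeta_d$ are listed in Appendix A.*

*Proof.* See Appendix B. ∎

### B. Interval Framer

Each agent evaluates (4) on intervals and intersects the results over its neighborhood.

***Step i) State propagation:***
$$X^{i,0}_{k+1}=[\tilde A^i](X^i_k)+[T^i]\big([\rho^i](X^i_k\times\mathcal W)\big)+[\Psi^i](E^i)+\zeta^i_{k+1}.$$

***Step ii) State intersection:*** $X^i_{k+1}=\bigcap_{j\in\mathcal N_i}X^{j,0}_{k+1}$.

***Step iii) Input estimation:***
$$\mathcal D^{i,0}_k=[A^i_h](X^i_k)+[\mu^i](X^i_k\times\mathcal W)+[\Lambda^i](E^i)+\zeta^i_{d,k+1}.$$

***Step iv) Input intersection:*** $\mathcal D^i_k=\bigcap_{j\in\mathcal N_i}\mathcal D^{j,0}_k$.

Written in terms of endpoints, these steps are equations (16)–(20) of [1], with the corrections recorded in Appendix A.

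## V. Stability of the Distributed Observer

### A. Comparison System

Index the entries of $e=(e^1,\dots,e^N)\in\mathbb R^{Nn}$ by pairs $(i,s)$ of an agent and a coordinate. As in [1, (22) and Corollary 1], a *selection* is a binary matrix $\sigma$ whose row $(i,s)$ has a single 1, located in a column $(j,s)$ with $j\in\mathcal N_i$. Let $\Sigma^x$ be the set of selections.

Given a nonnegative matrix $\mathcal A_x=\operatorname{diag}(\mathcal A^1_x,\dots,\mathcal A^N_x)$, the noiseless comparison system always selects the neighbor with the smallest propagated width:

$$
e_{k+1}=S(e_k),\quad e_0\ge0,\qquad S(e)_{(i,s)}=\min_{j\in\mathcal N_i}(\mathcal A^j_xe^j)_s. \tag{5}
$$

It is *globally exponentially stable* if there are $c\ge1$ and $\lambda\in(0,1)$ such that $\|e_k\|\le c\lambda^k\|e_0\|$ for all $e_0\ge0$ and all $k$.

We use three properties of $S$, each immediate from (5).

- **(P1)** If $e\le e'$, then $S(e)\le S(e')$.
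- **(P2)** $S(e)\le\sigma\mathcal A_xe$ for every $\sigma\in\Sigma^x$.
- **(P3)** For each $e$, some $\sigma\in\Sigma^x$ gives equality in (P2), because the neighbor is chosen separately in each row.

In [1] the system is written as an inequality. This gives the same notion of stability: by (P1), every nonnegative solution of $e_{k+1}\le S(e_k)$ lies below the solution of (5) with the same initial value.

### B. Stability Criterion

For the observer, $\mathcal A_x,\mathcal B_x,\mathcal A_d,\mathcal B_d$ are the nonnegative block-diagonal matrices of Appendix A.

**Lemma 2 (Correctness and Error Inequality).** *Under Assumptions 1 and 2, Steps i)–iv) form a resilient framer. For every $\sigma\in\Sigma^x$,*

$$
0\le e_{x,k+1}\le\sigma(\mathcal A_xe_{x,k}+\mathcal B_x\delta),\qquad 0\le e_{d,k}\le\mathcal A_de_{x,k}+\mathcal B_d\delta. \tag{6}
$$

*Proof.* See Appendix C. ∎

**Theorem 1 (Stability Criterion and the C-ISS Property [1, Theorem 1]).**

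*(a) For any nonnegative $\mathcal A^1_x,\dots,\mathcal A^N_x$, system (5) is globally exponentially stable if and only if $\sigma_*\mathcal A_x$ is Schur stable for some $\sigma_*\in\Sigma^x$.*

*(b) Suppose that Assumptions 1 and 2 hold and that such a $\sigma_*$ exists for the observer's matrix $\mathcal A_x$. Then Steps i)–iv) form a C-ISS observer. Specifically, if $\|(\sigma_*\mathcal A_x)^k\|\le c\lambda^k$ for all $k$, with $\lambda\in(0,1)$, then*

$$
\|e_{x,k}\|\le c\lambda^k\|e_{x,0}\|+\frac{c\|\mathcal B_x\|}{1-\lambda}\|\delta\|,\qquad
\|e_{d,k}\|\le\|\mathcal A_d\|\|e_{x,k}\|+\|\mathcal B_d\|\|\delta\|. \tag{7}
$$

*Proof.* See Appendix D. ∎

The proof of necessity examines the unit step response

$$
u_0=0,\qquad u_{k+1}=S(u_k)+\mathbf 1. \tag{8}
$$

Its point is that the small-increment condition $u_{k+1}<u_k+\mathbf 1$ is the same as the strict decay condition $S(u_k)<u_k$.

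**Remark 2.** The agents can run (8) by exchanging one vector with their neighbors per step. Appendix D shows that the test $u_{k+1}<u_k+\mathbf 1$ succeeds at some $k$ exactly when a stabilizing selection exists. Any selection attaining $S(u_k)$ at such a step is stabilizing. At $k=1$ the test reads $S(\mathbf 1)<\mathbf 1$, which is the row-sum condition of [1, Assumption 3] for the given gains.

**Remark 3.** The fact that [1] imports from [3] follows from our proof. Appendix D shows that a stabilizing selection exists whenever some product of the matrices $\sigma\mathcal A_x$ has norm below one. Let $\Pi$ be any such product of length $m$, with no restriction on its norm, and apply this to $\mathcal A_x/t$ for each $t>\|\Pi\|^{1/m}$. The least spectral radius of the matrices $\sigma\mathcal A_x$ is then at most $\|\Pi\|^{1/m}$, and hence at most the lower spectral radius of the family. Powers of a single matrix give the reverse inequality.

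## VI. Illustrative Example and Comparisons

### A. Two Agents

Let two agents be neighbors of each other, with

$$
\mathcal A^1_x=\begin{bmatrix}0&2\\0&1\end{bmatrix},\qquad \mathcal A^2_x=\begin{bmatrix}1&0\\0&0\end{bmatrix}.
$$

Neither matrix is Schur stable. If both agents hold $(a,b)\ge0$, then $S$ gives both of them $(\min\{2b,a\},0)$. The step response at each agent is

$$
(0,0),\ (1,1),\ (2,1),\ (3,1),\ (3,1),\ \dots
$$

The test first succeeds at $k=3$. The selection made there takes the first coordinate from agent 1 and the second from agent 2, and its matrix $\sigma\mathcal A_x$ is nilpotent. The strict inequality matters: at $k=1$ the increment is $(1,0)$, and the selected matrix has eigenvalue 1.

### B. Comparison with Earlier Arguments

The table lists what each available route to necessity relies on.

| Route | Ingredients |
|---|---|
| [1], with the formula of [3] proved as in [5] | Lower spectral radius, Perron eigenvector of an extremal matrix, row exchange, and a limit from positive to nonnegative families |
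| Decay vector from [6] | KKM covering theorem |
| Decay vector from [7] | Minimum of a rescaled orbit, plus an extension to maps that do not preserve the open orthant |
| Dynamic programming as in [8], [9] | An infinite-horizon control problem and a solution of its Bellman equation |
| Appendix D | Monotonicity of (8) and the estimate (9) |

The positivity restrictions in the first and third routes matter for observers. An agent that measures a coordinate directly, free of the unknown input, can make the corresponding row of $\mathcal A^i_x$ zero. In the example, the unforced orbit is $(1,1),(1,0),(0,0)$, so the construction of [7] gives no positive decay vector until $S$ is perturbed. The step response needs no separate treatment of this case.

## VII. Conclusion and Future Work

The stability criterion of [1] was proved by reading a stabilizing selection off the unit step response of the comparison system. Under Assumptions 1 and 2, the C-ISS estimate then followed from the mean value theorem and a geometric series. The gains were fixed throughout. A natural next question is whether they can be optimized locally within each step of (8), to obtain a distributed design less conservative than the row-sum condition.

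## Appendix

### A. Matrices & Parameters

*1) Matrices in (3) and Lemma 1.* Let $M_1=\Xi^{-1}$ and $M_2=(C_2G_2)^\dagger$. Assumption 2 gives $M_2C_2G_2=I$. Define

$$
\begin{gathered}
P=I-G_2M_2C_2,\qquad \Phi=PG_1M_1,\qquad Q=TG_2M_2+\Gamma,\\
\Theta=-V_2M_2,\qquad \Upsilon=(V_2M_2C_2G_1-V_1)M_1,\\
\Psi=\begin{bmatrix}TB&-(T\Phi D_1+LD_2)&-QD_2\end{bmatrix},\qquad
\Lambda=\begin{bmatrix}B_h&\Upsilon D_1&\Theta D_2\end{bmatrix},\\
\zeta_{k+1}=T\Phi z_{1,k}+Lz_{2,k}+Qz_{2,k+1},\qquad
\zeta_{d,k+1}=-\Upsilon z_{1,k}-\Theta z_{2,k+1}.
\end{gathered}
$$

*2) Matrices in Lemma 2.* Take any constant bounds $|J^\rho|\le[\overline F_{\rho,x}\ \ \overline F_{\rho,w}]$ and $|J^\mu|\le[\overline F_{\mu,x}\ \ \overline F_{\mu,w}]$ on $\mathcal X\times\mathcal W$. The diagonal blocks belonging to agent $i$ are

$$
\begin{aligned}
\mathcal A^i_x&=|\tilde A|+|T|\overline F_{\rho,x},&\mathcal B^i_x&=|\Psi|+\begin{bmatrix}|T|\overline F_{\rho,w}&0&0\end{bmatrix},\\
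\mathcal A^i_d&=|A_h|+\overline F_{\mu,x},&\mathcal B^i_d&=|\Lambda|+\begin{bmatrix}\overline F_{\mu,w}&0&0\end{bmatrix}.
\end{aligned}
$$

If a left side of (3) has Jacobian in $[\underline J,\overline J]$, the Jacobian of its remainder is bounded in absolute value by $\overline J-\underline J$. The larger matrix $\max(\overline J,0)+\max(-\underline J,0)$ of [1, Proposition 2] is therefore an admissible choice of $\overline F$.

*3) Corrections to the printed formulas of [1].*

- The factor $P$ multiplying $f$ in (3) is missing from [1, (15)]. It is needed: for the scalar plant $x_{k+1}=x_k+d_k$, $y_k=x_k$, we have $P=0$, and omitting it gives $x_{k+1}=x_k+y_{k+1}$.
- The term $\Theta z_{2,k+1}$ in $\zeta_{d,k+1}$ has the opposite sign in [1, Appendix A].
- The matrices $\overline F$ in [1, Appendix A] are printed as differences. They should be the sums of [1, Proposition 2], formed for the functions being decomposed.

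None of these affects Theorem 1(a).

### B. Proof of Lemma 1

Put $q_{a,k}=z_{a,k}-D_av_k$, $d_{a,k}=V_a^\top d_k$ and $f_k=f(x_k,w_k)$. Then (1) reads

$$
x_{k+1}=f_k+G_1d_{1,k}+G_2d_{2,k},\qquad q_{1,k}=C_1x_k+\Xi d_{1,k},\qquad q_{2,k}=C_2x_k.
$$

Solving the second equation, and multiplying the first by $M_2C_2$, gives

$$
d_{1,k}=M_1(q_{1,k}-C_1x_k),\qquad d_{2,k}=M_2(q_{2,k+1}-C_2f_k-C_2G_1d_{1,k}).
$$

Substitute these into the state equation and into $d_k=V_1d_{1,k}+V_2d_{2,k}$:

$$
\begin{aligned}
x_{k+1}&=(Pf_k-\Phi C_1x_k)+\Phi q_{1,k}+G_2M_2q_{2,k+1},\\
d_k&=(\Theta C_2f_k+\Upsilon C_1x_k)-\Upsilon q_{1,k}-\Theta q_{2,k+1}.
\end{aligned}
$$

By (3), the second line is the input identity in (4). For the state identity, insert the first line into the right side of

$$x_{k+1}=Tx_{k+1}+\Gamma q_{2,k+1}+L(q_{2,k}-C_2x_k)$$

and use (3) again. ∎

### C. Proof of Lemma 2

Suppose $x_k\in X^j_k$ for all $j$, as holds at $k=0$. By (4) and Definition 1, $x_{k+1}\in X^{j,0}_{k+1}$ and $d_k\in\mathcal D^{j,0}_k$ for all $j$. Intersection preserves these memberships, so the framer property follows by induction. In particular, all the intervals are nonempty.

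Proposition 1, applied to each term of Steps i) and iii), gives

$$
\operatorname{wid}X^{j,0}_{k+1}\le\mathcal A^j_xe^j_{x,k}+\mathcal B^j_x\delta^j,\qquad
\operatorname{wid}\mathcal D^{j,0}_k\le\mathcal A^j_de^j_{x,k}+\mathcal B^j_d\delta^j .
$$

Since $X^i_{k+1}\subset X^{j,0}_{k+1}$ for every $j\in\mathcal N_i$, and $\mathcal D^i_k\subset\mathcal D^{i,0}_k$, this proves (6). ∎

### D. Proof of Theorem 1

*Sufficiency in (a), and part (b).* Let $R=\sigma_*\mathcal A_x\ge0$ satisfy $\|R^k\|\le c\lambda^k$. If nonnegative vectors obey $e_{k+1}\le Re_k+b$, then induction gives $e_k\le R^ke_0+\sum_{l<k}R^lb$. Hence

$$
\|e_k\|\le c\lambda^k\|e_0\|+\frac{c}{1-\lambda}\|b\|.
$$

By (P2), this applies to (5) with $b=0$, which proves sufficiency. By Lemma 2, it applies to $e_{x,k}$ with $b=\sigma_*\mathcal B_x\delta$. As $\|\sigma_*\|=1$, we obtain the first bound in (7), and thus (2). Lemma 2 also supplies the second bound and the framer property.

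*Necessity in (a).* By stability, the trajectory of (5) starting at $\mathbf 1$ has norm $\theta<1$ at some time $m\ge1$. By (P3), its value at that time is $\Pi\mathbf 1$, where $\Pi=R_m\cdots R_1$ and $R_l=\sigma_l\mathcal A_x$ with $\sigma_l\in\Sigma^x$. Since $\Pi\ge0$, we have $\|\Pi\|=\theta<1$.

The step response (8) is nondecreasing, by $u_1=\mathbf 1\ge u_0$ and (P1). For every $k$, (P2) gives $u_{k+l}\le R_lu_{k+l-1}+\mathbf 1$ for $l=1,\dots,m$. Therefore

$$
0\le u_k\le u_{k+m}\le\Pi u_k+r, \tag{9}
$$

where $r=\mathbf 1+\sum_{l=2}^{m}R_m\cdots R_l\mathbf 1$ does not depend on $k$. Taking norms yields $\|u_k\|\le\|r\|/(1-\theta)$.

It follows that $u_{k+1}<u_k+\mathbf 1$ for some $k$, since otherwise the sum of the entries would grow by at least one at every step. For this $k$, put $u=u_k$ and choose $\sigma_*$ by (P3). Then $R=\sigma_*\mathcal A_x$ satisfies

$$
0\le Ru=S(u)=u_{k+1}-\mathbf 1<u .
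$$

Thus $u>0$, and $Ru\le\lambda u$ for some $\lambda\in(0,1)$. Consequently $0\le R^lu\le\lambda^lu\to0$. Since $R\ge0$ and $u>0$, this forces $R^l\to0$, so $\sigma_*\mathcal A_x$ is Schur stable. ∎
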